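# A Short Proof of the Structure Theorem for Local Minima in Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the population negative log-likelihood of a well-separated, equally weighted Gaussian mixture. Chen, Song, Xi and Zhang showed that each of its local minima splits into groups in which one estimate fits several true centers or several estimates fit one, possibly leaving some estimates unassociated. We give a short, self-contained proof, based on one inequality for the association coefficients and on the fact that a minimal edge cover consists of stars. The proof yields errors that are polynomial in the numbers of components and independent of the size of the configuration. It also shows that no estimate is left unassociated, as those authors conjectured. One bound in the original statement needs an exponentially small correction, which we supply and show to be unavoidable.

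## 1 Introduction

Gaussian mixture models (GMMs) are commonly fitted by running a local method, such as EM, on the likelihood. With three or more components, such a method may stop at a suboptimal local minimum, even when the data are unlimited and the components are far apart [4].

Chen, Song, Xi and Zhang [2] proved that these minima are nevertheless highly structured. The fitted and true centers fall into disjoint groups of two kinds. In a *one-fits-many* group, a single estimate lies near the average of some true centers. In a *many-fit-one* group, several estimates lie near a single true center. Their proof passes through six propositions. It uses enlarged Voronoi cells, integration along polyhedral facets, a tuned threshold, and a procedure that repairs overlapping groups. This raises a question:

> *Is there a single consequence of local optimality from which the structure can be read off?*

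### 1.1 Our Contributions

Suppose that $k$ centers are fitted to $k_*$ unit-variance components in $\mathbb R^d$. Let $r_{si}$ be the distance from true center $s$ to fitted center $i$, and let $p_{si}$ be the fraction of component $s$ assigned to $i$. We show that every local minimum satisfies

$$
\sum_s r_{si}\,p_{si}(1-p_{si})\le 12(d+\log k)\sum_s p_{si}\qquad\text{for every } i. \tag{1}
$$

Thus an estimate takes nearly all or nearly none of a distant component. Now join $i$ to $s$ when they are close or when $p_{si}>1/2$. By (1), this graph has no isolated vertex. The stars of any minimal edge cover are the required groups, and rounding the $p_{si}$ in the stationarity equation locates the centers.

This argument, given in Sections 6.2 and 6.3, needs no Voronoi geometry and uses only the traces of the diagonal Hessian blocks. Because the right side of (1) is proportional to the mass of the estimate, the inequality also controls estimates of very small mass. That is why no unassociated estimates remain.

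We recover the main theorem of [2] under its original hypotheses, with one necessary correction. Its many-fit-one bound tends to zero with a solution-dependent width $D$, and can fail when $D$ is exponentially small in the squared separation (Proposition 1). We prove that bound with an exponentially small floor. All other assertions are proved as stated or in stronger form.

### 1.2 Related Work

Jin et al. [4] constructed spurious local minima for well-separated GMMs. Qian, Zhang and Chen [7] identified the two kinds of groups for the $k$-means objective. The closest work to ours is [2], and we know of no other proof of its main theorem. Mena [5] draws on that theorem in studying an entropic transport loss.

We keep two ideas from [2]: the Hessian limits how estimates can share a component, and Stein's identity gives a second form of the stationarity equation. We do not assume any result of that paper. In place of its geometric analysis we use the Gaussian $L^1$ Poincaré inequality, with the rotation proof of Maurey and Pisier [6].

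Our treatment of very small $D$ adapts an identity that Xu, Fazel and Du [9] used for data from a single Gaussian. Our counterexample uses moments as coordinates, a standard viewpoint for overfitted mixtures (see, e.g., [3]). It relies on an exponentially weak tendency of coincident centers to split. Balanov and Bendory [1] analyze a related instability for mixtures with free weights.

### 1.3 Organization

Sections 2 and 3 set up the model and the elementary tools. Section 4 states the theorem, and Section 5 discusses it. Section 6 contains the proof. The Appendix gives the counterexample, on which the proof does not depend.

## 2 Problem Setup

### 2.1 Gaussian Mixture Models

Write $[n]=\{1,\dots,n\}$, and let $\phi$ be the standard Gaussian density. All components have a common known covariance $\sigma^2I_d$. We measure lengths in units of $\sigma$, so that $\sigma=1$. The true and fitted densities are

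$$
f^*(x)=\frac1{k_*}\sum_{s\in[k_*]}\phi(x-\theta_s),\qquad f(x)=\frac1k\sum_{i\in[k]}\phi(x-\beta_i).
$$

No relation between $k$ and $k_*$ is assumed. Under $\mathbb E_s$ we have $\mathsf x=\theta_s+\mathsf z$ with $\mathsf z\sim\mathcal N(0,I_d)$, and we write $\mathbb E_*=k_*^{-1}\sum_s\mathbb E_s$. Set

$$
r_{si}=\|\beta_i-\theta_s\|,\qquad \Delta=\min_{s\ne s'}\|\theta_s-\theta_{s'}\|,\qquad D=\max_s\min_i r_{si},
$$

with $\Delta=\infty$ if $k_*=1$. In [2], the last two quantities are called $\Delta_{\min}$ and $D_{\rm cell}$.

### 2.2 Maximum Likelihood Estimation

For $B=(\beta_1,\dots,\beta_k)$, the population negative log-likelihood is $L(B)=-\mathbb E_*\log f(\mathsf x)$.

**Remark 1 (Dimension).** Choose a subspace $W$ of dimension $\min\{d,k+k_*\}$ containing all true and fitted centers. Each density is a mixture on $W$ times a standard Gaussian on $W^\perp$. A local minimizer therefore remains one for the problem posed on $W$, and we may assume $d\le k+k_*$.

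## 3 Preliminary Analysis

### 3.1 Association Coefficients and Optimality Conditions

Define

$$
\psi_i(x)=\frac{\phi(x-\beta_i)}{\sum_j\phi(x-\beta_j)},\qquad \Psi_i=\psi_i(\mathsf x),\qquad p_{si}=\mathbb E_s\Psi_i .
$$

Then $p_{si}>0$ and $\sum_ip_{si}=1$. Direct calculation gives

$$
\nabla\psi_i=\psi_i\sum_j\psi_j\,(\beta_i-\beta_j), \tag{2}
$$

$$
\log\frac{\psi_i}{\psi_j}(\theta_s+z)=\langle\beta_i-\beta_j,z\rangle-\tfrac12(r_{si}^2-r_{sj}^2). \tag{3}
$$

The derivatives of $\log f$ in $B$ grow polynomially in $x$, so we may differentiate under the expectation:

$$
\nabla_{\beta_i}L=\mathbb E_*[\Psi_i(\beta_i-\mathsf x)],\qquad
\nabla^2_{\beta_i}L=\mathbb E_*\big[\Psi_iI_d-\Psi_i(1-\Psi_i)(\mathsf x-\beta_i)(\mathsf x-\beta_i)^\top\big].
$$

At a local minimizer, the first expression vanishes and the second has nonnegative trace. Hence, for every $i$,

$$
\sum_sp_{si}(\beta_i-\theta_s)=\sum_s\mathbb E_s[\Psi_i\mathsf z], \tag{4}
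$$

$$
\mathbb E_*\big[\Psi_i(1-\Psi_i)\|\mathsf x-\beta_i\|^2\big]\le d\,\mathbb E_*\Psi_i . \tag{5}
$$

### 3.2 Two Gaussian Facts

**Lemma 1.** *Let $g:\mathbb R^d\to[0,1]$ be smooth with bounded gradient, evaluated at $\mathsf z\sim\mathcal N(0,I_d)$.*

(a) *(Stein's identity [8])* $\ \mathbb E[g\,\mathsf z]=\mathbb E\nabla g$ *and* $\mathbb E[g\|\mathsf z\|^2]=d\,\mathbb Eg+\mathbb E\langle\mathsf z,\nabla g\rangle$.

(b) *(Poincaré inequality [6])* $\ \operatorname{Var}g\le\mathbb E\|\nabla g\|$.

*Proof.* Part (a) is integration by parts. For (b), let $\mathsf z'$ be an independent copy of $\mathsf z$, and put $\mathsf z_t=\mathsf z\cos t+\mathsf z'\sin t$. For each $t$, the vectors $\mathsf z_t$ and $\dot{\mathsf z}_t$ are independent standard Gaussians. Since $0\le g\le1$,

$$
2\operatorname{Var}g\le\mathbb E|g(\mathsf z)-g(\mathsf z')|\le\int_0^{\pi/2}\mathbb E|\langle\nabla g(\mathsf z_t),\dot{\mathsf z}_t\rangle|\,dt\le\frac\pi2\,\mathbb E\|\nabla g\|.\qquad\blacksquare
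$$

## 4 Main Results

### 4.1 Main Theorem Statement

**Theorem 1 (Main theorem).** *Let $B$ be a local minimizer of $L$. With $c_0=72(\sqrt{2\pi}+1)$, assume*

$$
\Delta>c_0k_*k^4\qquad\text{and}\qquad\Delta^2>c_0k_*^2k^3(5k_*+2k)D. \tag{6}
$$

*Put $\varepsilon=\big(Dk_*^2k^3(k_*+k)\big)^{1/2}$. There are integers $0\le q_0\le q$ and disjoint decompositions*

$$
[k]=\mathcal I_0\cup\mathcal I_1\cup\dots\cup\mathcal I_q,\qquad[k_*]=\mathcal S_1\cup\dots\cup\mathcal S_q
$$

*with the following properties.*

1. *(Simple partitions) If $1\le a\le q_0$, then $|\mathcal I_a|=1$ and $|\mathcal S_a|\ge1$. If $a>q_0$, then $|\mathcal I_a|\ge2$ and $|\mathcal S_a|=1$.*

2. *(Mutual exclusiveness) If $i$ and $j$ lie in different sets $\mathcal I_a$, then $\beta_i\ne\beta_j$.*

3. *(Approximation error) Let $e_a=\max_{i\in\mathcal I_a}\big\|\beta_i-|\mathcal S_a|^{-1}\sum_{s\in\mathcal S_a}\theta_s\big\|$.*

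   (a) *(One-fits-many) If $1\le a\le q_0$, then $e_a\le100\,\varepsilon$.*

   (b) *(Many-fit-one) If $a>q_0$, then $e_a\le\max\{100\,\varepsilon,\ e^{-\Delta^2/50}\}$.*

4. *(No unassociated estimates) $\mathcal I_0=\emptyset$.*

### 4.2 Comparison with the Original Statement

The hypotheses and Claims 1 and 2 are those of [2, Theorem 2]. The original Claim 3(a) has an additional term $k_*\sqrt{d_{\rm eff}}$, where $d_{\rm eff}=\dim\operatorname{span}\{\theta_s\}$. We do not need this term.

**Non-association.** The original theorem allows a possibly nonempty set $\mathcal I_0$. For $i\in\mathcal I_0$ and every $s$, it bounds both $p_{si}$ and the probability of the $i$-th Voronoi cell under component $s$ by a constant times $\big(k^5k_*/((k_*+k)\Delta)\big)^{1/2}$. Claim 4 implies this, and is the strengthening conjectured in [2, Section 4.2].

**The floor in Claim 3(b).** The original bound is $e_a\lesssim\varepsilon$. Ours gives this whenever $D\ge e^{-\Delta^2/25}$. The derivation in [2, Section 7.3.1] uses $D\ge\Delta/2$, which can fail when no estimate fits two or more true centers. The following example shows that the floor cannot be dropped.

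**Proposition 1.** *Let $d=1$, $k=5$, and let the true centers be $-\Delta,0,\Delta$. For all large $\Delta$, there is a strict local minimizer*

$$
B=(-\Delta-b,\,-\sqrt t,\,0,\,\sqrt t,\,\Delta+b)
$$

*with $t>0$, such that $t\to0$ and $b/t\to0$ as $\Delta\to\infty$.*

Here $D=|b|$, so (6) holds for large $\Delta$. For every $i$, $\max_sp_{si}$ tends to $1$ or $1/3$, so no estimate meets the non-association bound. The five estimates must therefore lie in at most three groups, and two of them share a group. That group has error at least $\sqrt t/2$, whereas $\varepsilon=O(\sqrt{|b|})=o(\sqrt t)$. Hence the uncorrected bound fails for every choice of its implied constant.

## 5 Discussion

Local optimality enters only through (4) and (5), so our results hold at every second-order stationary point. Inequality (1) needs no separation at all. By Theorem 2 below and Remark 1, the decomposition needs only a separation of order $k_*(k+k_*)$, with no condition involving $D$. We have not tried to optimize this order. In particular, we do not settle the conjecture of [2] that order $\sqrt{k_*}$ suffices when $k=k_*$.

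## 6 Proof of Theorem 1

### 6.1 A Stronger Version of Theorem 1

Throughout this section, $B$ is a local minimizer, and

$$
\kappa=d+\log k,\qquad R=24k_*\kappa .
$$

**Theorem 2 (Master theorem).** *If $\Delta>2R$, there are decompositions satisfying Claims 1, 2 and 4 of Theorem 1 for which the following hold.*

(i) *$e_a\le3R/|\mathcal S_a|$ for $a\le q_0$, and $e_a\le R$ for $a>q_0$.*

(ii) *If also $D\le R$ and $\Delta\ge30R$, then $e_a\le D$ for $a\le q_0$, and $e_a\le e^{-\Delta^2/50}$ for all $a$.*

Part (ii) is needed for Theorem 1 only when $D<1$.

### 6.2 The Key Inequality

**Proposition 2.** *For every $i$, with $w_i=\sum_sp_{si}$,*

$$
\sum_sr_{si}\,p_{si}(1-p_{si})\le12\kappa\,w_i .
$$

*Proof.* Fix $i$. For a function $h$ of $(s,\mathsf x)$, let $\mathbb M[h]=w_i^{-1}\sum_s\mathbb E_s[\Psi_ih]$. This is the expectation under the law of a data point, given that it is assigned to $i$. Condition (5) reads

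$$
\mathbb M\big[(1-\Psi_i)\|\mathsf x-\beta_i\|^2\big]\le d. \tag{7}
$$

Let $V=\sum_{j\ne i}\Psi_j\|\beta_i-\beta_j\|^2$. By (2) and Cauchy–Schwarz,

$$
\|\nabla\psi_i(\mathsf x)\|\le\Psi_i\sqrt{(1-\Psi_i)V}. \tag{8}
$$

By the definition of $\psi_i$,

$$
\|\beta_i-\beta_j\|^2\le2\|\mathsf x-\beta_i\|^2+2\|\mathsf x-\beta_j\|^2=4\|\mathsf x-\beta_i\|^2+4\log(\Psi_i/\Psi_j).
$$

Since $\Psi_i\le1$ and $\sum_j\Psi_j\log(1/\Psi_j)\le\log k$, we get $V\le4(1-\Psi_i)\|\mathsf x-\beta_i\|^2+4\log k$. Thus $\mathbb M[V]\le4\kappa$ by (7).

Next, Lemma 1(a) and (8) give

$$
\mathbb M\|\mathsf z\|^2\le d+\mathbb M\big[\|\mathsf z\|\sqrt V\big]\le d+\tfrac12\mathbb M\|\mathsf z\|^2+\tfrac12\mathbb M[V],
$$

so $\mathbb M\|\mathsf z\|^2\le6\kappa$. As $r_{si}^2\le2\|\mathsf x-\beta_i\|^2+2\|\mathsf z\|^2$, it follows from (7) that $\mathbb M[(1-\Psi_i)r_{si}^2]\le14\kappa$.

Finally, Lemma 1(b) and (8) give

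$$
p_{si}(1-p_{si})=\mathbb E_s[\Psi_i(1-\Psi_i)]+\operatorname{Var}_s\Psi_i\le\mathbb E_s\Big[\Psi_i\sqrt{1-\Psi_i}\,\big(1+\sqrt V\big)\Big].
$$

Multiply by $r_{si}/w_i$, sum over $s$, and apply Cauchy–Schwarz. Since $\kappa\ge1$,

$$
\frac1{w_i}\sum_sr_{si}p_{si}(1-p_{si})\le\mathbb M\Big[r_{si}\sqrt{1-\Psi_i}\,\big(1+\sqrt V\big)\Big]\le\sqrt{14\kappa}\,(1+2\sqrt\kappa)\le12\kappa.\qquad\blacksquare
$$

### 6.3 Proof of Theorem 2(i)

Form a bipartite graph on the fitted indices $i$ and the true indices $s$. Join $i$ and $s$ by

- a *short* edge if $r_{si}\le R$;
- a *long* edge if $r_{si}>R$ and $p_{si}>1/2$.

Since $\Delta>2R$, each $i$ has at most one short edge.

**Step 1. No vertex is isolated.** Every non-adjacent pair satisfies $r_{si}p_{si}(1-p_{si})>Rp_{si}/2$. If $i$ were isolated, summing over $s$ and using Proposition 2 would give $12\kappa w_i>Rw_i/2$. If $s$ were isolated, summing over $i$ would give $12\kappa\sum_iw_i>R/2$. Since $\sum_iw_i=k_*$, both contradict $R=24k_*\kappa$.

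**Step 2. A long edge is the only edge at its true vertex.** Suppose $j\ne i$ and $r_{sj}\le r_{si}$. By (3) and the symmetry of $\mathsf z$,

$$
p_{si}\le\mathbb E_s\frac{\Psi_i}{\Psi_i+\Psi_j}\le\mathbb E\frac1{1+e^{\langle\beta_j-\beta_i,\mathsf z\rangle}}=\frac12 .
$$

So if $(i,s)$ is a long edge, every $j\ne i$ has $r_{sj}>r_{si}>R$. It also has $p_{sj}\le1-p_{si}<1/2$, and is therefore not adjacent to $s$.

**Step 3. The groups.** Delete edges one at a time, for as long as this is possible without isolating a vertex. Every remaining edge has an endpoint of degree one, so the remaining components are stars. Let $(\mathcal I_a,\mathcal S_a)$, $a\in[q]$, be their vertex sets, listing first the $q_0$ stars that have exactly one fitted vertex. This gives Claims 1 and 4.

If $\beta_i=\beta_j$ with $i\ne j$, then $p_{si}=p_{sj}\le1/2$ for all $s$. Each of $i$ and $j$ thus has just one edge, a short edge to the same true vertex. Neither edge can be deleted, which proves Claim 2.

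**Step 4. The errors.** If $a>q_0$, the true vertex of the star has degree at least two. By Step 2 its edges are short, so $e_a\le R$.

Now let $\mathcal I_a=\{i\}$, and write $\chi_s=\mathbf 1\{s\in\mathcal S_a\}$. By Step 2, no long edge is deleted. Hence, when $r_{si}>R$, we have $\chi_s=1$ exactly if $p_{si}>1/2$, and so

$$
|\chi_s-p_{si}|\le2p_{si}(1-p_{si}).
$$

At most one $s$ has $r_{si}\le R$. Also $\|\mathbb E_s[\Psi_i\mathsf z]\|\le\sup_{\|v\|=1}\mathbb E|\langle v,\mathsf z\rangle|\le1$. Therefore (4), Proposition 2 and $w_i\le k_*$ yield

$$
|\mathcal S_a|\,e_a=\Big\|\sum_s\chi_s(\beta_i-\theta_s)\Big\|\le k_*+\sum_sr_{si}|\chi_s-p_{si}|\le k_*+R+24\kappa w_i\le3R.\qquad\blacksquare
$$

### 6.4 Proof of Theorem 2(ii)

Since $D\le R$, every true vertex has a short edge, so by Step 2 there are no long edges. Each $i$ then has a unique neighbor $\tau(i)$, and each star consists of one true center and all estimates within $R$ of it. If there is only one such estimate, it is the nearest one, and $e_a\le D$.

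It remains to bound $u_i=\beta_i-\theta_{\tau(i)}$, knowing that $\|u_i\|\le R$. Draw $\mathsf s$ uniformly, let $\mathsf x=\theta_{\mathsf s}+\mathsf z$, and then draw $\mathsf i$ with probabilities $\Psi_i$. Put

$$
U=\sum_i\Psi_iu_i,\qquad \mathsf h=\theta_{\tau(\mathsf i)}-\theta_{\mathsf s},\qquad\eta^2=\mathbb E\|\mathsf h\|^2 .
$$

Then $\beta_{\mathsf i}-\theta_{\mathsf s}=u_{\mathsf i}+\mathsf h$ and $\mathbb E[u_{\mathsf i}\mid\mathsf s,\mathsf x]=U$.

**The average error.** By (2) and Lemma 1(a), equation (4) is equivalent to

$$
\sum_s\mathbb E_s\Big[\Psi_i\sum_j\Psi_j(\beta_j-\theta_s)\Big]=0 .
$$

As in [9], take the inner product with $u_i$ and sum over $i$. This gives $\mathbb E\langle U,U+\mathsf h\rangle=0$, whence $\mathbb E\|U\|^2\le\eta^2$. The same operation applied to (4) itself gives

$$
\mathbb E\|u_{\mathsf i}\|^2=\mathbb E\langle U,\mathsf z\rangle-\mathbb E\langle u_{\mathsf i},\mathsf h\rangle\le(\sqrt d+R)\,\eta\le2R\eta. \tag{9}
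$$

If $k_*=1$, then $\eta=0$ and we are done.

**The size of $\eta$.** Let $s\ne\tau(i)$ and $\lambda=\|\theta_{\tau(i)}-\theta_s\|\ge30R$. Choose $j$ with $r_{sj}\le R$. By (3) and $\|\beta_i-\beta_j\|\le r_{si}+r_{sj}$,

$$
p_{si}\le\mathbb E_s\sqrt{\Psi_i/\Psi_j}\le e^{-(r_{si}+r_{sj})(r_{si}-3r_{sj})/8}\le e^{-(\lambda-4R)^2/8}\le e^{-\lambda^2/11}.
$$

Since $\lambda^2e^{-\lambda^2/11}$ decreases for $\lambda\ge\Delta$, we get $\eta^2\le k\Delta^2e^{-\Delta^2/11}$.

**The individual errors.** Let $s=\tau(i)$ and $\Lambda_j=\phi(\mathsf x-\beta_j)/\phi(\mathsf x-\theta_s)$, so that $\mathbb E_s\Lambda_j=1$. Jensen's inequality, used twice, gives

$$
\log p_{si}\ge\mathbb E_s\log\Lambda_i-\log\sum_j\mathbb E_s\Lambda_j\ge-R^2/2-\log k .
$$

Thus $\mathbb P(\mathsf i=i)\ge e^{-R^2/2}/(kk_*)$, and (9) implies

$$
\|u_i\|^2\le2Rk_*k^{3/2}\,\Delta\,e^{R^2/2-\Delta^2/22}\le\Delta\,e^{R^2-\Delta^2/22}\le e^{-\Delta^2/25}.
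$$

Here we used $k_*\le R$, $k^{3/2}\le e^R$ and $24\le R\le\Delta/30$. $\blacksquare$

### 6.5 Obtaining Theorem 1 from Theorem 2

If $k=1$, then (4) says that $\beta_1$ is the average of the true centers, and one group suffices. So let $k\ge2$ and $n=k+k_*$. By Remark 1 we may assume $d\le n$. Then $R\le33k_*n$, because $\log k\le n/e$. Note that $c_0>250$.

- If $k_*\le k$, the first condition in (6) gives $\Delta>1000k_*n$. Also $k^3\ge n$.
- If $k_*>k$, two true centers share a nearest estimate, so $D\ge\Delta/2$. The second condition in (6) then gives $\Delta>1000k_*n$. In particular, $D\ge n$.

In both cases $\Delta>30R$, so Theorem 2 supplies Claims 1, 2 and 4.

If $D\ge1$, then $Dk^3\ge n$ in both cases. Hence $\varepsilon\ge k_*n\ge R/33$, and Claim 3 follows from part (i). If $D<1$, then $D\le R$ and $D\le\sqrt D\le\varepsilon$, and Claim 3 follows from part (ii). $\blacksquare$

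## Appendix A. Deferred Proof of Proposition 1

All implied constants below are absolute.

**Step 1. The Hessian in moment coordinates.** Consider

$$
B=(-\Delta-b_-,\,u_1,\,u_2,\,u_3,\,\Delta+b_+),\qquad b_\pm,u_j\in[-\tfrac12,\tfrac12].
$$

Put $F(x)=\sum_i\phi(x-\beta_i)$, $y_l=\sum_ju_j^l$ and $y=(b_-,b_+,y_1,y_2,y_3)$. Where the $u_j$ are distinct, $y$ is a local coordinate system, by the Vandermonde determinant.

Let $P(\zeta)=\prod_j(\zeta-u_j)$. Its coefficients are polynomials in $y_1,y_2,y_3$, and $|P|\ge1/8$ on the unit circle. The residue formula

$$
\sum_j\phi(x-u_j)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=1}\phi(x-\zeta)\frac{P'(\zeta)}{P(\zeta)}\,d\zeta
$$

shows that this sum is smooth in $y$, even where the $u_j$ coincide. It also shows that the first two derivatives of the sum are $O(e^{|x|}\phi(x))$.

Let $\xi$ be the distance from $x$ to the nearest true center. The first two $y$-derivatives of $F$ are then $O(e^\xi\phi(\xi))$, while $F\ge\phi(\xi+\frac12)$. At $x=\theta_s+z$, their ratios to $F$ are $O(e^{3|z|/2})$, uniformly in $\Delta$. Dominated convergence therefore justifies both the formula

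$$
\nabla_y^2L=\mathbb E_*\big[\nabla_yF\,\nabla_yF^\top/F^2-\nabla_y^2F/F\big]
$$

and passage to the limit in it.

In terms of the Hermite polynomials $H_l$, which are orthogonal with $\mathbb EH_l(\mathsf z)^2=l!$,

$$
\sum_j\phi(x-u_j)=\phi(x)\Big(3+\sum_{l\ge1}y_l\frac{H_l(x)}{l!}\Big).
$$

For $l\ge4$, $y_l$ is a polynomial in $y_1,y_2,y_3$ without linear terms. Let $\Delta\to\infty$ and $(b_\pm,u)\to0$. The limiting scores $\nabla_yF/F$ are $H_l/(3\cdot l!)$, $l=1,2,3$, on the middle component, and $\pm z$ on the outer ones. Derivatives in the parameters of another cluster tend to zero, and the limiting second derivatives of $F$ integrate to zero. Hence

$$
\nabla_y^2L\to\tfrac13\operatorname{diag}\big(1,1,\tfrac19,\tfrac1{18},\tfrac1{54}\big). \tag{10}
$$

**Step 2. The gradient on the symmetric slice.** For $t\ge0$, let

$$
\ell(b,t)=L(-\Delta-b,-\sqrt t,0,\sqrt t,\Delta+b).
$$

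This corresponds to $y=(b,b,0,2t,0)$, so $\nabla^2\ell\to\operatorname{diag}(\frac23,\frac2{27})$ in the limit (10). Derivatives at $t=0$ are one-sided.

At $(b,t)=(0,0)$ we have $3f^*/F=1-2\psi$, where

$$
\psi(x)=\frac{\phi(x)}{F(x)}=\frac1{3+2e^{-\Delta^2/2}\cosh\Delta x}.
$$

At this point, $\partial_tF=\phi''$ and $\partial_bF=\phi'(x+\Delta)-\phi'(x-\Delta)$. Both integrate to zero, so $\partial\ell=\frac23\int\psi\,\partial F$ for either derivative. Integration by parts and symmetry give

$$
\gamma:=-\partial_t\ell(0,0)=\frac43\int_0^\infty x|\psi'(x)|\phi(x)\,dx,\qquad
|\partial_b\ell(0,0)|\le\frac43\int_0^\infty|\psi'(x)|\phi(x-\Delta)\,dx .
$$

Substitute $x=\Delta/2+v/\Delta$. Then $|d\psi/dv|$ is bounded by, and converges to, $e^v/(3+e^v)^2$. The two Gaussian factors equal $\phi(\Delta/2)\,e^{\mp v/2-v^2/(2\Delta^2)}$. By dominated convergence,

$$
\gamma\asymp\Delta\,\phi(\Delta/2),\qquad\partial_b\ell(0,0)=O(\phi(\Delta/2))=o(\gamma).
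$$

**Step 3. The minimizer.** By (10), there is a fixed $\rho>0$ such that $\ell$ is strongly convex on $[-\rho,\rho]\times[0,\rho]$, uniformly for large $\Delta$. Its minimizer $(b,t)$ on this rectangle therefore satisfies $|b|+t=O(\gamma)\to0$. Consequently,

$$
\nabla\ell(b,t)=\big(\tfrac23b,\ \tfrac2{27}t-\gamma\big)+o(\gamma).
$$

By minimality, the first coordinate is zero and the second is nonnegative. Thus $b=o(\gamma)$ and $t\asymp\gamma$. In particular $t>0$, so $\nabla\ell(b,t)=0$.

Finally, $L$ is invariant under the orthogonal involution $(\beta_1,\dots,\beta_5)\mapsto(-\beta_5,\dots,-\beta_1)$. Its gradient at our symmetric point is therefore tangent to the symmetric slice, and so vanishes. The three middle centers are distinct, so $y$ is a coordinate system there, and by (10) the Hessian is positive definite. The point is a strict local minimizer. $\blacksquare$
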